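\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dense}{\textnormal{\textsc{Dense}}}

\title{Nash Equilibrium in Random Graphical Games via Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polymatrix games describe interactions among many players in little space, but approximating their Nash equilibria to within a small constant is PPAD-hard. A theorem of Yau (2021) gives an algorithm for random graphs. For $N$ players, $k$ actions and $L$-smooth payoffs on a random graph of average degree $(Lk/\epsilon)^8\ln^3N$, an $\epsilon$-approximate equilibrium can be found deterministically in time $(Nk)^{O(L^4\ln k/\epsilon^4)}$. We give a short, elementary proof that uses no convex hierarchy and no eigenvalue bound. Our algorithm solves a sequence of dense games by linear programming, consulting the true game only for best responses. There are so few possible sequences of responses that a union bound transfers the guarantee from the complete graph to the random graph. A greedy pass then completes the equilibrium. The proof also lowers the required degree to $O(k^2\ln k\cdot(L/\epsilon)^6)$, which is independent of $N$.
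\end{abstract}

\tableofcontents

\section{Introduction}

Every finite game has an equilibrium \cite{Nas51}, yet finding one is PPAD-hard even with two players \cite{DGP09,CDT09}. For two players, approximation helps: a small sample from an equilibrium nearly determines all payoffs, and trying every sample takes quasipolynomial time \cite{LMM03}. With many players, a natural model places them on a graph and lets only neighbors interact \cite{KLS01}. Here even a small constant error is PPAD-hard to achieve, already for polymatrix games, in which payoffs add up over the edges \cite{Rub18}.

Yau \cite{Yau21} proposed a quasipolynomial time approximation scheme for smooth polymatrix games on random graphs. Sampling does not apply directly, because in a sparse graph a few sampled players miss almost every neighborhood. Nor can one simply appeal to concentration of the payoffs, since they may depend on the graph. Yau instead builds a sum-of-squares hierarchy and rounds it by conditioning. The analysis combines mutual information, graph eigenvalues, polynomial approximation, a nuclear norm bound, and a nested repair procedure. This leads us to ask:

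\begin{center}
\emph{Can the sampling argument for two players be made to work on a sparse random graph?}
\end{center}

It can, if we sample in an auxiliary dense game. We maintain a matrix $W$ of payoffs between all pairs of players. In each round we find an approximate equilibrium $x$ of $W$, obtain the best responses $y$ to $x$ in the true game, and move $W$ in the direction $(y-x)x^\top$. The usual analysis of gradient descent shows that the average $Z$ of these directions has small entrywise $\ell_1$ norm. The true regret, averaged over the rounds, is at most the part of this norm that lies on edges of the graph.

The main observation is that $Z$ is determined by the best responses alone, which amount to a short list of actions for each player. A union bound over these lists shows that a random graph captures at most a constant times its expected share of the bound on the norm. Hence some round has small total regret. We finish by letting a small set of players, including all the dissatisfied ones, best respond once each in a suitable order.

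The only outside tools are Brouwer's theorem, linear programming, and the two textbook inequalities stated in Appendix~\ref{sec:misc}.

\section{Preliminaries}

\paragraph{Notation:} There are $N\ge2$ players with $k\ge2$ actions each. The graph $G=([N],E)$ is drawn from $G(N,p)$, and $d=pN$. A vector $v\in\R^{Nk}$ consists of blocks $v_i\in\R^k$, and we put $\|v\|=\sum_i\|v_i\|_\infty$. A \emph{profile} is a vector whose blocks are probability distributions. It is \emph{pure} if every block is a point mass, and $X$ is the set of all profiles. An $Nk\times Nk$ matrix $M$ consists of $k\times k$ blocks $M_{ij}$. For matrices, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are always entrywise. Running times omit a factor polynomial in the bit length of the input.

\begin{definition}[Smooth Polymatrix Game]
A polymatrix game on $G$ has functions $f_{ij},f_{ji}:[k]^2\to\R$ for each edge $\{i,j\}$. Under actions $a_1,\dots,a_N$, player $i$ receives $\sum_{j:\{i,j\}\in E}f_{ij}(a_i,a_j)$. The game is \emph{rescaled} if each player's payoff has minimum $0$ and maximum $1$. It is \emph{$L$-smooth} if $|f_{ij}(a,b)|\le L/d$ for all $i,j,a,b$.
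\end{definition}

\begin{definition}[Approximate Nash Equilibrium]
A profile is an \emph{$\epsilon$-approximate Nash equilibrium} if, when the players randomize independently, no player can raise its expected payoff by more than $\epsilon$ by deviating.
\end{definition}

\begin{definition}[Regret]
For $x\in X$ and $v\in\R^{Nk}$, let
\[
r_i(x,v)=\max_{a\in[k]}v_{ia}-\langle x_i,v_i\rangle\ge0,
\qquad
R(x,v)=\sum_i r_i(x,v)=\max_{y\in X}\langle y-x,v\rangle .
\]
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:lip}
|r_i(x,u)-r_i(x,v)|\le2\|u_i-v_i\|_\infty,
\qquad
|R(x,u)-R(x,v)|\le2\|u-v\|.
\end{equation}

Write $\theta=\epsilon/L$. We assume $\theta\le2$ throughout. For rescaled games the case $\theta>2$ is degenerate, and Appendix~\ref{sec:misc} disposes of it. We encode an $L$-smooth game by the matrix $F$ with blocks $F_{ij}=\frac dLf_{ij}$ for $\{i,j\}\in E$ and $F_{ij}=0$ otherwise. Its entries lie in $[-1,1]$, and $x$ is an $\epsilon$-approximate Nash equilibrium exactly when
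\begin{equation}\label{eq:goal}
r_i(x,Fx)\le\theta d\qquad\text{for all }i\in[N].
\end{equation}

The following is the main theorem of \cite{Yau21}, where it is Theorem 2.1.

\begin{theorem}[Polymatrix Nash Equilibrium]\label{thm:main}
Let $d\ge(Lk/\epsilon)^8\ln^3N$. There is a deterministic algorithm running in time $(Nk)^{O(L^4\ln k/\epsilon^4)}$ such that, with probability at least $1-N^{-\ln^2N}$ over $G$, it finds an $\epsilon$-approximate Nash equilibrium of every rescaled $L$-smooth polymatrix game on $G$.
\end{theorem}

Note that the payoffs may be chosen after the graph is drawn. We deduce Theorem~\ref{thm:main} from a version in which the degree need not grow with $N$. We have not optimized the constants.

\begin{theorem}[Degree Independent of $N$]\label{thm:strong}
Let $d\ge2^{39}k^2\ln k\cdot(L/\epsilon)^6$. There is a deterministic algorithm running in time $(Nk)^{O(L^4\ln k/\epsilon^4)}$ such that, with probability at least $1-e^{-d}$ over $G$, it finds an $\epsilon$-approximate Nash equilibrium of every $L$-smooth polymatrix game on $G$.
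\end{theorem}

\section{Related Work}

Polymatrix games admit a $(\frac12+\delta)$-approximation in polynomial time \cite{DFSS14} and a quasipolynomial scheme on trees \cite{BLP16}. The only earlier argument we know for Theorem~\ref{thm:main} is Yau's, which builds on global correlation rounding \cite{BRS11}. We use none of its lemmas, and one of them needs repair (see Appendix~\ref{sec:misc}). The abstract of \cite{Yau21} also announces results on social welfare and Max-2CSP. These are not part of the theorem, and we do not treat them.

Each of our ingredients has a precedent. The dense solver follows Barman \cite{Bar15}, with a different norm; see also \cite{LMM03,AKK99,ALSV13}. Reaching Nash equilibrium by best responding to a deterministic calibrated forecast is due to Kakade and Foster \cite{KF08}; see also \cite{HK12,FH21}. Lemma~\ref{lem:calibration} is an instance of the reduction from calibration to online learning formulated by Farina and Perdomo \cite{FP26}, with Zinkevich's gradient descent \cite{Zin03} as the learner.

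Transfer from dense to sparse random structures is the theme of \cite{CG16,Nen26}, and union bounds over short transcripts are familiar from adaptive data analysis \cite{DFH15}. Our last phase is a one-player-at-a-time version of Yau's Best Response Pursuit, analyzed by an edge count in the style of Alon and Kahale \cite{AK97}. Our contribution is to observe that calibration against linear tests needs only a dense solver, and that its transcript is short enough to survive the passage to a random graph.

\section{A Linear Program for Dense Games}

This section involves no graph. Given a matrix $W\in[-1,1]^{Nk\times Nk}$, we seek a profile $x$ for which $R(x,Wx)$ is small compared with $N^2$.

\paragraph{Exact Solutions:} For every $W$ there is a profile $x^*$ with $R(x^*,Wx^*)=0$. Indeed, the map sending $x$ to the Euclidean projection of $x+Wx$ onto $X$ has a fixed point $x^*$ by Brouwer's theorem. The optimality condition for this projection says that $\langle y-x^*,Wx^*\rangle\le0$ for all $y\in X$.

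\paragraph{Guessing the Payoffs:} Once the payoff vector $Wx^*$ is known approximately, the problem is linear. We guess it from a few columns. The rounding in the first step below serves only to keep bit lengths from growing over repeated calls.

\begin{algo}[$\Dense(W,\eta)$]\leavevmode
\begin{enumerate}
\item Round the entries of $W$ toward zero to multiples of $\eta/4$, obtaining $W'$.
\item Let $s=\lceil128\ln(2k)/\eta^2\rceil$. For every vector $u$ that is $N$ times an average of $s$ columns of $W'$, with repetition allowed, minimize over $x\in X$ the function
\[
\Phi_u(x)=R(x,u)+2\|u-W'x\|.
\]
\item Return a profile attaining the smallest value found, breaking all ties by a fixed rule.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:dense}
For $W\in[-1,1]^{Nk\times Nk}$ and rational $\eta\in(0,1]$, the profile $x=\Dense(W,\eta)$ satisfies $R(x,Wx)\le\eta N^2$. It is computed in time $(Nk)^{O(\ln k/\eta^2)}$, and its bit length is polynomial in $Nk$ and the bit length of $\eta$.
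\end{lemma}

\begin{proof}
By \eqref{eq:lip}, for all $u$ and $x$,
\begin{equation}\label{eq:sandwich}
R(x,W'x)\le\Phi_u(x)\le R(x,W'x)+4\|u-W'x\|.
\end{equation}
Take $x^*$ with $R(x^*,W'x^*)=0$. The vector $x^*/N$ is a probability distribution on the columns of $W'$. Let $u$ be $N$ times the average of $s$ independent columns drawn from it. Then $\E u=W'x^*$, and Fact~\ref{fact:max}, applied to each of the $N$ blocks, gives
\[
\E\|u-W'x^*\|\le N^2\sqrt{2\ln(2k)/s}\le\eta N^2/8 .
\]
By the upper bound in \eqref{eq:sandwich}, some $u$ in the enumeration has $\Phi_u(x^*)\le\eta N^2/2$. By the lower bound, the output has $R(x,W'x)\le\eta N^2/2$. Since $\|Wx-W'x\|\le\eta N^2/4$, inequality \eqref{eq:lip} gives $R(x,Wx)\le\eta N^2$.

There are at most $(Nk)^s$ vectors $u$. Each $\Phi_u$ is an affine function plus a sum of maxima of affine functions. Minimizing it is therefore a linear program, whose size is polynomial in $Nk$ and the bit length of $\eta$.
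\end{proof}

\section{Algorithms for Random Graphs}

The algorithm has two phases. The first makes the total regret small, and the second makes every player's regret small. We state their guarantees here and deduce both theorems, leaving the lemmas to Sections~\ref{sec:transfer} and~\ref{sec:peeling}. Set
\[
\eta=2^{-13}\theta^2,\qquad T=\lceil k^2/\eta^2\rceil,\qquad D=\theta d/8 .
\]
The hypothesis of Theorem~\ref{thm:strong} reads $d\ge k^2\ln k/\eta^3$. We use it only through its consequences
\begin{equation}\label{eq:degree}
T\ln k\le2\eta d\qquad\text{and}\qquad\eta d\ge1 .
\end{equation}

\begin{algo}[Calibration]\label{alg:calibrate}
Start with $W^1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $x^t=\Dense(W^t,\eta)$.
\item Let $y^t$ be a pure profile in which each player $i$ plays an action $a$ maximizing $(Fx^t)_{ia}$.
\item Let $Z^t=(y^t-x^t)(x^t)^\top$. Obtain $W^{t+1}$ by clipping each entry of $W^t+\eta Z^t$ to $[-1,1]$.
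\end{enumerate}
Return the profile $x^t$ with the smallest value of $R(x^t,Fx^t)$.
\end{algo}

\begin{lemma}[Transfer]\label{lem:transfer}
Assume \eqref{eq:degree}. With probability at least $1-e^{-6d}$ over $G$, for every $L$-smooth game on $G$, Algorithm~\ref{alg:calibrate} returns a profile $x$ with $R(x,Fx)\le\theta^2Nd/256$.
\end{lemma}

\begin{algo}[Best Response Peeling]\label{alg:peel}
Given a profile $x$, let $S=\{i:r_i(x,Fx)>\theta d/2\}$.
\begin{enumerate}
\item While some player outside $S$ has more than $D$ neighbors in $S$, add that player to $S$.
\item While $S\ne\emptyset$, pick a player of $S$ with the fewest neighbors in $S$, switch it to a pure best response to the current profile, and remove it from $S$.
\end{enumerate}
Return the resulting profile.
\end{algo}

\begin{definition}
The graph $G$ is \emph{locally sparse} if every nonempty set of at most $\theta N/64$ vertices induces a subgraph of average degree at most $D$.
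\end{definition}

\begin{lemma}[Peeling]\label{lem:peel}
If $G$ is locally sparse and $R(x,Fx)\le\theta^2Nd/256$, then Algorithm~\ref{alg:peel} returns an $\epsilon$-approximate Nash equilibrium.
\end{lemma}

\begin{lemma}[Local Sparsity]\label{lem:sparse}
Assume \eqref{eq:degree}. Then $G$ is locally sparse with probability at least $1-2e^{-32d}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Run Algorithm~\ref{alg:calibrate} and pass its output to Algorithm~\ref{alg:peel}. By the three lemmas, the failure probability is at most $e^{-6d}+2e^{-32d}\le e^{-d}$. There are $T\le d\le N$ calls to \Dense, each taking time $(Nk)^{O(\ln k/\theta^4)}$. By Lemma~\ref{lem:dense}, the bit length of $x^t$ has a polynomial bound independent of $t$. So every $W^t$ has polynomial bit length, and the remaining work takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
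We have $d\ge(k/\theta)^8\ln^3N$ and $k\ge2\ge\theta$. Hence $d\ge\ln^3N$, so that $e^{-d}\le N^{-\ln^2N}$, and also $d\ge k^2\ln k\cdot\theta^{-6}\ln^3N$. Thus Theorem~\ref{thm:strong} gives the result whenever $\ln^3N\ge2^{39}$.

Otherwise $N=O(1)$. As $\theta=O(1)$, the inequalities $(k/\theta)^8\ln^3N\le d\le N$ give $k=O(1)$ and $\theta d/N^2\ge c$ for an absolute rational constant $c\in(0,1]$. Then $\Dense(F,c)$ solves $O(1)$ linear programs and returns a profile of total regret at most $\theta d$, which implies \eqref{eq:goal}.
\end{proof}

\section{Transfer via Calibration}\label{sec:transfer}

A \emph{transcript} is any sequence $\tau=(y^1,\dots,y^T)$ of pure profiles. The loop of Algorithm~\ref{alg:calibrate} looks at the game only in step 2. We can therefore run steps 1 and 3 on an arbitrary transcript, and define
\[
Z(\tau)=\frac1T\sum_{t=1}^TZ^t=\frac1T\sum_{t=1}^T(y^t-x^t)(x^t)^\top .
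\]
Since \Dense\ is deterministic, \emph{$Z(\tau)$ depends only on $\tau$ and the parameters $N,k,\eta$}. In particular, these $k^{NT}$ matrices are fixed before the graph is drawn.

If we view $x^t$ as a forecast of $y^t$, the next lemma says that the forecast errors are nearly uncorrelated with the forecasts.

\begin{lemma}[Calibration]\label{lem:calibration}
Every transcript satisfies $\|Z(\tau)\|_1\le3\eta N^2$.
\end{lemma}

\begin{proof}
Let $U$ be the matrix of signs of $Z=Z(\tau)$, so that $\langle U,Z\rangle=\|Z\|_1$. By Lemma~\ref{lem:dense},
\[
\langle W^t,Z^t\rangle=\langle y^t-x^t,W^tx^t\rangle\le R(x^t,W^tx^t)\le\eta N^2 .
\]
Also $\|Z^t\|_2^2=\|y^t-x^t\|_2^2\,\|x^t\|_2^2\le2N^2$. Clipping cannot increase the distance to $U$, so
\[
\|W^{t+1}-U\|_2^2\le\|W^t-U+\eta Z^t\|_2^2\le\|W^t-U\|_2^2-2\eta\langle U,Z^t\rangle+4\eta^2N^2 .
\]
Sum over $t$ and use $\|W^1-U\|_2^2\le k^2N^2\le\eta^2N^2T$. This gives $2\eta T\|Z\|_1\le5\eta^2N^2T$.
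\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix a transcript $\tau$, write $Z=Z(\tau)$, and consider
\[
Y_\tau=\sum_{\{i,j\}\in E}\frac{\|Z_{ij}\|_1+\|Z_{ji}\|_1}{4}.
\]
We have $\|Z_{ij}\|_1\le2$, because $\|Z^t_{ij}\|_1=\|y_i^t-x_i^t\|_1\|x_j^t\|_1\le2$ for each $t$. Thus $Y_\tau$ is a sum of independent $[0,1]$-valued variables, one for each potential edge. By Lemma~\ref{lem:calibration}, its mean is at most $p\|Z\|_1/4\le\eta Nd$. Fact~\ref{fact:chernoff} gives
\[
\Pr[Y_\tau\ge8\eta Nd]\le(e/8)^{8\eta Nd}\le e^{-8\eta Nd}.
\]
By \eqref{eq:degree}, there are $k^{NT}\le e^{2\eta Nd}$ transcripts, and $\eta N\ge\eta d\ge1$. So, except with probability $e^{-6\eta Nd}\le e^{-6d}$, the graph satisfies $Y_\tau\le8\eta Nd$ for all $\tau$ simultaneously.

Take such a graph and any $L$-smooth game on it. Let $\tau$ be the transcript that Algorithm~\ref{alg:calibrate} actually produces. Each $y^t$ consists of best responses, so
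\[
R(x^t,Fx^t)=\langle y^t-x^t,Fx^t\rangle=\langle F,Z^t\rangle .
\]
The entries of $F$ lie in $[-1,1]$, and its blocks vanish off the edges. Therefore
\[
\frac1T\sum_{t=1}^TR(x^t,Fx^t)=\langle F,Z(\tau)\rangle\le4Y_\tau\le32\eta Nd=\frac{\theta^2Nd}{256}.
\]
The returned profile does at least as well as this average.
\end{proof}

\section{Best Response Peeling}\label{sec:peeling}

Algorithm~\ref{alg:peel} orders the moves so that each player is satisfied at some moment after which few of its neighbors move.

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Let $b$ be the initial size of $S$. Regrets are nonnegative, so $b\le\theta N/128$. If $b=0$, nothing changes and \eqref{eq:goal} already holds. Otherwise step 1 adds fewer than $b$ players. Indeed, after $b$ additions $S$ would have $2b\le\theta N/64$ vertices and more than $Db$ edges, contradicting local sparsity. Hence $|S|\le\theta N/64$ throughout. By local sparsity again, each player picked in step 2 has at most $D$ neighbors still in $S$.

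A player that never enters $S$ starts with regret at most $\theta d/2$, and at most $D$ of its neighbors ever move. A player that enters $S$ has regret zero just after its move, and at most $D$ of its neighbors move later. Nobody moves twice. A move by a neighbor of $i$ changes each coordinate of $(Fx)_i$ by at most $2$, so by \eqref{eq:lip} it changes the regret of $i$ by at most $4$. Every final regret is therefore at most $\theta d/2+4D=\theta d$, which is \eqref{eq:goal}.
\end{proof}

It remains to check local sparsity, which is a standard first moment calculation.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
From $\eta d\ge1$ we get $D\ge2^{10}/\theta$. Consequently $D\ge512$, $D^2\ge128d$, and $e^{D/4}\ge D/4\ge8e^3/\theta$.

Fix $1\le r\le\theta N/64$ and put $q=8er/(\theta N)$, so that $q\le e/8<1/e$. A given set of $r$ vertices spans at most $pr^2/2$ edges in expectation. By Fact~\ref{fact:chernoff}, it spans at least $Dr/2$ edges with probability at most $(epr/D)^{Dr/2}=q^{Dr/2}$. There are at most $(eN/r)^r=(8e^2/(\theta q))^r$ such sets. The probability that one of them violates local sparsity is thus at most
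\[
\Big(\frac{8e^2}{\theta}\,q^{D/2-1}\Big)^r\le\Big(\frac{8e^3}{\theta}\,e^{-D/2}\Big)^r\le e^{-Dr/4}.
\]
A set of average degree above $D$ has more than $D$ vertices. Summing over $r>D$ bounds the failure probability by $2e^{-D^2/4}\le2e^{-32d}$.
\end{proof}

\appendix

\section{Miscellaneous}\label{sec:misc}

We used two standard inequalities; see \cite[Chapter 2]{BLM13}.

\begin{fact}[Chernoff Bound]\label{fact:chernoff}
Let $Y$ be a sum of independent $[0,1]$-valued random variables. If $\E Y\le\mu$ and $0<\mu\le m$, then
\[
\Pr[Y\ge m]\le e^{-\mu}(e\mu/m)^m\le(e\mu/m)^m .
\]
\end{fact}

\begin{fact}[Maximal Inequality]\label{fact:max}
Let each of $\xi_1,\dots,\xi_k$ be an average of $s$ independent $[-1,1]$-valued random variables. The $\xi_a$ may depend on one another. Then
\[
\E\max_{a\in[k]}|\xi_a-\E\xi_a|\le\sqrt{2\ln(2k)/s}.
\]
\end{fact}

\paragraph{Degenerate Parameters:} We check Theorem~\ref{thm:main} when $\epsilon>2L$. If $\epsilon\ge1$, every profile of a rescaled game is an answer, so suppose $2L<\epsilon<1$. A player needs at least $\max(1,d/L)$ neighbors to reach payoff $1$. Thus $G$ supports a rescaled $L$-smooth game only if it has at least $m=\frac N2\max(1,d/L)$ edges. Since $\E|E|\le Lm$, Fact~\ref{fact:chernoff} bounds the probability of this event by $(Le^{1-L})^{N/2}$. As $L<1/2$, this is within the allowed failure probability unless $N$ and $1/L$ are both bounded by absolute constants. In that case $N=O(1)$ and $\theta=O(1)$, and the second paragraph of the proof of Theorem~\ref{thm:main} applies.

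\paragraph{The Polynomial Approximation in the Original Proof:} Nothing above depends on this remark. Lemma 7.1 of \cite{Yau21} uses a polynomial that is within $\delta$ of $|z|$ on $[-1,1]$ and whose coefficients have absolute sum $O(1/\delta)$. No such polynomial exists for small $\delta$. Truncating it at a suitable degree $m=O(\ln(1/\delta))$ would give error at most $2\delta$ on $[-\frac12,\frac12]$. By Bernstein's theorem \cite{Ber14}, however, every polynomial of degree $m$ differs from $|z|$ by $\Omega(1/m)$ somewhere on that interval. The proof given here shows that the theorem itself is unaffected.

\end{document}
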